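# Criterion of calibration for Transductive Confidence Machine that uses unlabelled data

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomised Transductive Confidence Machine is known to stay calibrated when labels are scarce and arbitrarily late, provided the feedback times grow sub-exponentially and past objects are ignored until their labels arrive. We ask what happens when the unlabelled objects are used too. Each prediction is still wrong with exactly the chosen probability, but the frequency of errors need not converge to it. We prove a necessary and sufficient condition for calibration that covers every teaching schedule and every prescribed way of grouping unlabelled objects into multisets. If all unlabelled objects are pooled, delays remain harmless. If their order is used, the newest labelled example must have age $o(n)$ at step $n$. If they are read in mini-batches, newest first, one criterion gives way to the other at batch size $\sqrt n$.

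## Contents

1. Introduction
2. Restricted TCM
3. Semi-supervised TCM
4. Proof that dispersion is sufficient
5. Proof that dispersion is necessary
6. Proof of the criterion for mini-batches

## 1 Introduction

An on-line predictor whose teacher falls behind accumulates objects whose labels it does not know. It is natural to use them, for example to learn a metric or a set of features. This paper studies when doing so preserves the long-run error rate. We first recall what is known when such objects are left unused.

Randomised Transductive Confidence Machine (rTCM), now usually called the smoothed conformal predictor, outputs a set of possible labels for each new object. On i.i.d. data this set misses the true label with a chosen probability $\delta$ (*validity*). If every label is revealed immediately, the errors are independent [11], so their frequency tends to $\delta$ (*calibration*).

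Nouretdinov and Vovk [9] considered labels that arrive only at steps $n_1<n_2<\cdots$ and may refer to any earlier objects. They proved that calibration in probability is guaranteed exactly when $n_k/n_{k-1}\to1$. The delays play no role in this criterion. The reason is Ryabko's "ghost" predictor [10], which processes the examples in the order in which they are labelled. Sufficient conditions for stronger forms of calibration are given in [12, §4.3]; see also the survey [4, §6]. Throughout this work the predictor learns from labelled examples only.

Unlabelled objects can be used without losing validity, and this has been exploited in the batch setting (see, e.g., [5]). On-line, however, they break the ghost argument: the ghost's next example is one whose object the real predictor may already have seen. Other approaches change the problem. One can assume a stable learning algorithm, as in the work on training-conditional coverage [7], or use a predictor that adjusts a threshold in response to delayed feedback [3, 13]. We know of no earlier criterion of calibration for rTCM with unlabelled data.

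Theorem 1 gives such a criterion. It associates an affine subspace of $\ell^2$ with each step and requires that no ball of fixed radius meet a positive fraction of these subspaces. The criterion of [9] is the case where each subspace is a point. Theorem 2 evaluates the condition for mini-batches, which include pooled and fully ordered data as extreme cases. The upshot is that delays do matter, to an extent determined by how much the predictor knows about the order of the unlabelled objects.

The proof of sufficiency replaces the ghost by a spectral estimate. Its test functions are modelled on the exponential vectors of Fock space, and one step is in the spirit of the comparison between exclusion processes and independent particles [8, Chapter VIII]. The proof of necessity develops the parity example of [9] and the modular-sum construction of Bian and Barber [1]. Its new ingredient is a real weight for each object. Weights 0 and 1 would not give the right criterion.

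## 2 Restricted TCM

We use the protocol of [9]. The *examples* $z_i=(x_i,y_i)$, each consisting of an *object* and a *label*, are drawn independently from a distribution $P$ on a measurable space $\mathbf Z=\mathbf X\times\mathbf Y$. The random numbers $\theta_1,\theta_2,\dots$ are uniform on $[0,1]$, mutually independent, and independent of the examples.

A *teaching schedule* is an injective map $\mathcal L$ from an infinite set $\{n_1<n_2<\cdots\}\subseteq\mathbb N$ to $\mathbb N$ with $\mathcal L(n_k)\le n_k$. The label of example $\mathcal L(n_k)$ is revealed after the prediction at step $n_k$. Thus the labelled and unlabelled past examples at step $n$ are indexed by
$$T_n=\{\mathcal L(n_k):n_k<n\},\qquad U_n=\{1,\dots,n-1\}\setminus T_n .$$
Note that $\#T_n\to\infty$.

To test a candidate label $y$, the predictor adds $(x_n,y)$ to the labelled examples and computes real scores $\alpha_i$, $i\in T_n\cup\{n\}$. The scoring rule must be *symmetric*: permuting these examples permutes their scores in the same way. The prediction set consists of the $y$ for which
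$$p_n(y)=\frac{\#\{i:\alpha_i>\alpha_n\}+\theta_n\#\{i:\alpha_i=\alpha_n\}}{\#T_n+1}$$
exceeds the significance level $\delta\in(0,1)$; here $i$ ranges over $T_n\cup\{n\}$. Put $e_n=1$ if $p_n(y_n)\le\delta$ and $e_n=0$ otherwise. The predictor is *calibrated in probability* if, for all $P$ and $\delta$,
$$\frac{e_1+\dots+e_N}{N}\to\delta\quad\text{in probability}.$$

We need one standard consequence of symmetry [11, 12].

**(V)** Fix $z_1,\dots,z_n$, permute the examples indexed by $T_n\cup\{n\}$ uniformly at random, and draw $\theta_n$. The resulting p-value of the true label is uniform on $[0,1]$.

## 3 Semi-supervised TCM

A *grouping* $\mathcal G$ specifies, for each $n$, a list of disjoint non-empty subsets of $U_n$, called *groups*. Like $\mathcal L$, it is fixed in advance. The groups need not cover $U_n$ and may change arbitrarily from step to step. Let $D_n$ be the union of $T_n$ and the groups at step $n$.

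An *$(\mathcal L,\mathcal G)$-rTCM* is defined as in §2, except that the scoring rule may also depend, measurably, on $n$ and on the multiset of objects in each group. It must be symmetric for every value of this additional input. With no groups, the unlabelled objects are ignored. With the single group $U_n$, they are pooled. With all singletons as groups, they may be used in any way. Property (V) holds in every case, so $\mathbb P\{e_n=1\}=\delta$.

Let $V_n\subseteq\ell^2$ be the affine space of real sequences that equal 1 on $T_n$, are constant on each group, and vanish outside $D_n$. We write $|a|$ for the norm in $\ell^2$ and $\bar a_G$ for the mean of $a$ over $G$. Then
$$\operatorname{dist}(a,V_n)^2=\sum_{i\in T_n}(a_i-1)^2+\sum_{G}\sum_{i\in G}(a_i-\bar a_G)^2+\sum_{i\notin D_n}a_i^2, \tag{1}$$
where $G$ runs over the groups at step $n$. We call $(\mathcal L,\mathcal G)$ *dispersed* if, for every $r>0$,
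$$\frac1N\,\sup_{a\in\ell^2}\#\{n\le N:\operatorname{dist}(a,V_n)\le r\}\to0\qquad(N\to\infty).$$

**Theorem 1** *Let $\mathcal L$ be a teaching schedule and $\mathcal G$ a grouping.*

- *If $(\mathcal L,\mathcal G)$ is dispersed, every $(\mathcal L,\mathcal G)$-rTCM is calibrated in probability.*
- *If it is not dispersed, there are an $(\mathcal L,\mathcal G)$-rTCM and a distribution $P$ for which calibration in probability fails at every level $\delta\in(0,1)$.*

The first part follows from a non-asymptotic bound. Put $\sigma^2=\delta(1-\delta)$, let $\|\cdot\|$ be the norm in $L^2(\mathbb P)$, and define
$$\gamma_N(\rho)=\sup_{a\in\ell^2}\frac1N\sum_{n=1}^N\exp\Bigl(-\frac\rho2\operatorname{dist}(a,V_n)^2\Bigr).$$
We will show that every $(\mathcal L,\mathcal G)$-rTCM satisfies
$$\Bigl\|\frac1N\sum_{n=1}^Ne_n-\delta\Bigr\|\le\frac{\sigma}{\sqrt N}+\sigma\Bigl(\int_0^1\gamma_N(\rho)\,d\rho\Bigr)^{1/2}. \tag{2}$$

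When there are no groups, $V_n$ consists of the indicator of $T_n$ alone. A ball of radius $r$ contains at most $4r^2+1$ distinct such indicators. Dispersion then says that the longest wait for a label up to step $N$ is $o(N)$, which is the condition $n_k/n_{k-1}\to1$ of [9].

For an explicit criterion with unlabelled data, let $b_1\le b_2\le\cdots$ be positive integers, constant on each range $2^t\le n<2^{t+1}$. The *mini-batch grouping* lists $U_n$ from newest to oldest and cuts the list into consecutive groups of size $b_n$, the last possibly smaller. Let
$$A_n=n-\max T_n\qquad(\max\emptyset=0)$$
be the age of the newest labelled example.

**Theorem 2** *A teaching schedule with the mini-batch grouping is dispersed if and only if*
$$\frac{n_k}{n_{k-1}}\to1\qquad\text{and}\qquad\frac{A_n}{n+b_n^2}\to0. \tag{3}$$

Since $A_n\le n$, the second condition is automatic when $b_n/\sqrt n\to\infty$. When $b_n=O(\sqrt n)$ it reads $A_n/n\to0$, and this implies the first condition because $A_{n_k}\ge n_k-n_{k-1}$. The extreme cases $b_n>n$ and $b_n=1$ give the following.

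**Corollary 1** *Fix a teaching schedule.*

- *All rTCMs that use the unlabelled objects only through their pooled multiset are calibrated in probability if and only if $n_k/n_{k-1}\to1$.*
- *All rTCMs that use the unlabelled objects in an arbitrary way are calibrated in probability if and only if $A_n/n\to0$.*

Consider, for example, a teacher who supplies one label every two steps. If the teacher takes the newest object, $\mathcal L(2k)=2k$, any use of unlabelled data is safe. If the teacher takes the oldest, $\mathcal L(2k)=k$, mini-batches are safe exactly when $b_n/\sqrt n\to\infty$.

For the second teacher, pooling all unlabelled objects is safe, but pooling only some of them need not be. Suppose that for $2^t\le n<2^{t+1}$ the only group consists of the unlabelled objects that arrived before step $2^t$. The indicator of $\{1,\dots,2^t-1\}$ lies in $V_n$ throughout this range, so dispersion fails.

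**Remark** The proof of Theorem 1 uses only that $T_n$ and the groups are prescribed disjoint subsets of $\{1,\dots,n-1\}$ and that $\#T_n\to\infty$. The theorem therefore also holds when labelled examples can be forgotten, or moved with their labels into groups that serve only to train the scoring rule.

## 4 Proof that dispersion is sufficient

Fix $P$, $\delta$ and $N$, and put
$$d_n=\mathbb P\{e_n=1\mid z_1,\dots,z_{n-1}\}.$$
The variables $e_n-d_n$ are martingale differences for the filtration generated by the pairs $(z_n,\theta_n)$, and their variances are at most $\sigma^2$. Hence
$$\Bigl\|\frac1N\sum_{n=1}^N(e_n-d_n)\Bigr\|\le\frac\sigma{\sqrt N}. \tag{4}$$
It remains to control the average of the $d_n$.

Let $H_n$ be the group of permutations of $D_n$ that preserve $T_n$ and each group of the grouping. The variable $d_n$ depends only on the examples indexed by $D_n$ and is invariant under $H_n$.

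We use the Hoeffding decomposition [2]. Every square-integrable function $W$ of $z_1,\dots,z_N$ is a unique orthogonal sum $W=\sum_SW_S$ over $S\subseteq\{1,\dots,N\}$, where $W_S$ depends only on the examples indexed by $S$ and has mean zero in each of them. Conditioning on the examples indexed by $D$ retains exactly the terms with $S\subseteq D$.

For $\rho\in(0,1]$ and $n\le N$, call $S$ *admissible* if
$$S\subseteq D_n\quad\text{and}\quad\#(S\cap T_n)\ge\rho\,\#T_n.$$
On real functions $q$ of subsets of $\{1,\dots,N\}$, with inner product $\langle q,q'\rangle=\sum_Sq(S)q'(S)$, define
$$(Q_{n,\rho}\,q)(S)=\begin{cases}\dfrac1{\#H_n}\displaystyle\sum_{\pi\in H_n}q(\pi S)&\text{if $S$ is admissible},\\[2mm]0&\text{otherwise.}\end{cases}$$
Admissibility is preserved by $H_n$, so $Q_{n,\rho}$ is an orthogonal projection. Its matrix has non-negative entries.

**Lemma 1** *Let $W$ be a square-integrable function of $z_1,\dots,z_N$ and let $q(S)=\|W_S\|$. For each $n\le N$,*
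$$\bigl(\mathbb E\,W(d_n-\delta)\bigr)^2\le\sigma^2\int_0^1\langle q,Q_{n,\rho}\,q\rangle\,d\rho .$$

**Proof** Condition $W$ on the examples indexed by $D_n$, average the result over $H_n$, and call this function $g$. By the invariance of $d_n$ and its definition,
$$\mathbb E\,W(d_n-\delta)=\mathbb E\,g(d_n-\delta)=\mathbb E\,g(e_n-\delta).$$
Put $k=\#T_n+1$. For $i\in T_n$, let $g^{(i)}$ be $g$ with $z_i$ replaced by $z_n$. The average of $g$ over all permutations of $T_n\cup\{n\}$ is
$$\bar g=\frac1k\Bigl(g+\sum_{i\in T_n}g^{(i)}\Bigr).$$
Property (V) gives $\mathbb E\,\bar g(e_n-\delta)=0$. By the Cauchy–Schwarz inequality,
$$\bigl(\mathbb E\,W(d_n-\delta)\bigr)^2\le\sigma^2\|g-\bar g\|^2 .$$
Averaging is an orthogonal projection, and $\mathbb E\,gg^{(i)}=\sum_{S\not\ni i}\|g_S\|^2$. Therefore
$$\|g-\bar g\|^2=\|g\|^2-\mathbb E\,g\bar g=\sum_{S\subseteq D_n}\frac{\#(S\cap T_n)}k\,\|g_S\|^2 .$$
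A set $S\subseteq D_n$ is admissible for all $\rho\le\#(S\cap T_n)/k$. By the triangle inequality, $\|g_S\|$ is at most the average of $q(\pi S)$ over $\pi\in H_n$. So the last sum is at most
$$\int_0^1\langle Q_{n,\rho}\,q,Q_{n,\rho}\,q\rangle\,d\rho=\int_0^1\langle q,Q_{n,\rho}\,q\rangle\,d\rho.\qquad\blacksquare$$

The next lemma connects $Q_{n,\rho}$ with $V_n$. Fix $\rho$. For $a\in[0,1]^N$, extended by zeros to an element of $\ell^2$, put
$$w_a(S)=e^{-\rho|a|^2/2}\prod_{i\in S}a_i .$$

**Lemma 2** *Let $a\in[0,1]^N$, let $n\le N$, and let $a'$ be the point of $V_n$ nearest to $a$. Then $a'\in[0,1]^N$ and, pointwise,*
$$Q_{n,\rho}\,w_a\le e^{-\rho|a-a'|^2/2}\,w_{a'} .$$

**Proof** The sequence $a'$ equals 1 on $T_n$, equals $\bar a_G$ on each group $G$, and vanishes elsewhere. In particular $a'\in[0,1]^N$. Put $\Delta=\sum_{i\in T_n}(1-a_i)$. Since $a'-a$ sums to zero over each group,
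$$|a'|^2+|a-a'|^2-|a|^2=2\sum_ia'_i(a'_i-a_i)=2\Delta. \tag{5}$$

Only admissible $S$ need be considered. Maclaurin's inequality [6, Theorem 52] says that the average product of $s$ numbers chosen without replacement from a list of non-negative numbers is at most the $s$th power of their mean. Applying it in $T_n$ and in each group gives
$$\frac1{\#H_n}\sum_{\pi\in H_n}\prod_{i\in\pi S}a_i\le(\bar a_{T_n})^{\#(S\cap T_n)}\prod_{i\in S}a'_i\le e^{-\rho\Delta}\prod_{i\in S}a'_i .$$
The second inequality uses $u\le e^{-(1-u)}$ and admissibility. (If $T_n$ is empty, the factor involving it is absent and $\Delta=0$.) Multiply by $e^{-\rho|a|^2/2}$ and use (5). ∎

**Lemma 3** *The operator $Q=\frac1N\sum_{n=1}^NQ_{n,\rho}$ has norm at most $\gamma_N(\rho)$.*

**Proof** Write $\gamma=\gamma_N(\rho)$. We show by induction on $t$ that $Q^tw_a\le\gamma^t$ pointwise for all $a\in[0,1]^N$. The case $t=0$ is clear. Let $a^{(n)}$ be the point of $V_n$ nearest to $a$. As $Q^t$ has non-negative entries, Lemma 2 and the induction hypothesis give
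$$Q^{t+1}w_a\le\frac1N\sum_{n=1}^Ne^{-\rho\operatorname{dist}(a,V_n)^2/2}\,Q^tw_{a^{(n)}}\le\gamma^{t+1}.$$

For $a=(1,\dots,1)$, the function $w_a$ is the constant $e^{-\rho N/2}$. Thus all row sums of $Q^t$ are at most $e^{\rho N/2}\gamma^t$, and so is its spectral radius. Taking $t$th roots and letting $t\to\infty$ shows that the spectral radius of $Q$ is at most $\gamma$. Since $Q$ is symmetric, this radius is its norm. ∎

To complete the proof, apply Lemmas 1 and 3 to $W=\frac1N\sum_{n\le N}(d_n-\delta)$. Since $\langle q,q\rangle=\|W\|^2$,
$$\|W\|^4=\Bigl(\frac1N\sum_{n=1}^N\mathbb E\,W(d_n-\delta)\Bigr)^2\le\frac1N\sum_{n=1}^N\bigl(\mathbb E\,W(d_n-\delta)\bigr)^2\le\sigma^2\|W\|^2\int_0^1\gamma_N(\rho)\,d\rho .$$
Together with (4), this proves (2).

Under dispersion, $\limsup_N\gamma_N(\rho)\le e^{-\rho r^2/2}$ for every $r$, so $\gamma_N(\rho)\to0$ for every $\rho>0$. As $\gamma_N\le1$, the right-hand side of (2) tends to zero.

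## 5 Proof that dispersion is necessary

Suppose dispersion fails. Passing to a sparse subsequence, we find $r,\eta>0$, integers $N_s$ with $N_{s-1}/N_s\to0$, sets $I_s\subseteq(N_{s-1},N_s]$ with $\#I_s\ge\eta N_s$, and sequences $a^{(s)}$ and $v_n\in V_n$ such that
$$|v_n-a^{(s)}|\le r\qquad(n\in I_s).$$
We may take $a^{(s)}$ to vanish beyond $N_s$.

Let the objects be standard Gaussian, with arbitrary labels. At steps outside $\bigcup_sI_s$, make all scores equal, so that $d_n=\delta$. At a step $n\in I_s$, put
$$\varphi_n=\sum_jv_n(j)\,x_j,\qquad\alpha_j=\cos(\varphi_n+x_n-x_j)\quad(j\in T_n\cup\{n\}).$$
The quantity $\varphi_n+x_n$ is the sum of the objects indexed by $T_n\cup\{n\}$ plus a linear combination of group sums. So this is an $(\mathcal L,\mathcal G)$-rTCM. Its scoring rule does not depend on $\delta$.

The new example has score $\cos\varphi_n$, and all the angles $\varphi_n$, $n\in I_s$, are within distance $r$ in $L^2$ of one common angle. We show that this prevents the errors from averaging out. Limits in $n$ below are taken along $\bigcup_sI_s$.

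First we identify $d_n$ asymptotically. For a standard Gaussian $\xi$, define
$$p(\varphi,x)=\mathbb P\{\cos(\varphi+x-\xi)>\cos\varphi\},\qquad h(\varphi)=\mathbb P\{p(\varphi,\xi)\le\delta\}-\delta .$$
The event defining $p$, and its version with a non-strict inequality, say that $\xi\bmod2\pi$ lies in an arc. The Glivenko–Cantelli theorem, applied to the objects indexed by $T_n$ and uniformly over arcs, gives
$$p_n(y_n)-p(\varphi_n,x_n)\to0\quad\text{in probability}. \tag{6}$$
Since $p_n(y_n)$ is exactly uniform, (6) implies that $e_n$ agrees with the indicator of $p(\varphi_n,x_n)\le\delta$ with probability tending to 1. The angle $\varphi_n$ depends only on past objects, so conditioning on the past yields
$$\mathbb E\,|d_n-\delta-h(\varphi_n)|\to0. \tag{7}$$

For $\varphi\in[-\pi,\pi]$ the arc defining $p(\varphi,x)$ has length $2|\varphi|$, and $\xi\bmod2\pi$ has a bounded density. Hence, uniformly in $x$, $p(\varphi,x)$ tends to 0 as $\varphi\to0$ and to 1 as $|\varphi|\to\pi$. The bounded periodic function $h$ therefore equals $1-\delta$ near 0 and $-\delta$ near $\pi$. In particular, it has a Fourier coefficient $\hat h(m)\ne0$ with $m\ne0$.

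Put
$$Z_s=\exp\Bigl(-\mathrm i\,m\sum_ja^{(s)}_jx_j\Bigr).$$
We have $|v_n|^2\ge\#T_n\to\infty$. For large $n$ the law of $\varphi_n\bmod2\pi$ thus has a bounded density, and the Fourier series of $h$ converges in $L^2$ of this law. The Gaussian characteristic function gives, for $n\in I_s$,
$$\mathbb E\,h(\varphi_n)Z_s=\sum_{l\in\mathbb Z}\hat h(l)\exp\Bigl(-\tfrac12|lv_n-ma^{(s)}|^2\Bigr).$$
Here $|\hat h(l)|\le1$ and $|lv_n-ma^{(s)}|\ge|l-m|\,|v_n|-|m|r$, so the terms with $l\ne m$ sum to $o(1)$. By (7), uniformly over $n\in I_s$ as $s\to\infty$,
$$\mathbb E\,(d_n-\delta)Z_s=\hat h(m)\exp\Bigl(-\tfrac12m^2|v_n-a^{(s)}|^2\Bigr)+o(1).$$

Now sum over $n\le N_s$. The steps up to $N_{s-1}$ contribute $o(N_s)$, and the later steps outside $I_s$ contribute nothing. Since $|Z_s|=1$,
$$\liminf_{s\to\infty}\mathbb E\,\Bigl|\frac1{N_s}\sum_{n=1}^{N_s}(d_n-\delta)\Bigr|\ge\eta\,|\hat h(m)|\,e^{-m^2r^2/2}>0 .$$
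By (4), the same holds with $e_n$ in place of $d_n$. The error frequencies are bounded, so they cannot converge to $\delta$ in probability. This completes the proof of Theorem 1.

## 6 Proof of the criterion for mini-batches

**Conditions (3) are necessary.** The indicator of $T_{n_k}$ belongs to $V_n$ for all $n_{k-1}<n\le n_k$. Dispersion therefore implies $n_k/n_{k-1}\to1$.

Suppose next that $A_N\ge\varepsilon(N+b_N^2)$ for some $\varepsilon>0$ and infinitely many $N$. For such an $N$, put $m=\max T_N=N-A_N$ and
$$a_i=1\quad(i\le m),\qquad a_i=\max\Bigl(0,\,1-\frac{2(i-m)}{A_N}\Bigr)\quad(i>m).$$
Let $m+A_N/2\le n\le N$. The first and third sums in (1) vanish. All indices strictly between $m$ and $n$ are unlabelled, so the values of $a$ at neighbouring members of $U_n$ differ by at most $2/A_N$. Within a group they differ by at most $2b_N/A_N$. Hence
$$\operatorname{dist}(a,V_n)^2\le\frac{4Nb_N^2}{A_N^2}\le\frac1{\varepsilon^2}.$$
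There are at least $\varepsilon N/2$ such steps $n$, so dispersion fails.

**Conditions (3) are sufficient.** Suppose (3) holds and dispersion fails. A set containing a fixed positive fraction of $\{1,\dots,N\}$ has at least half of its elements in a bounded number of dyadic ranges, each of length comparable to $N$. So there are $r,\eta>0$ and infinitely many powers of two $M$ with the following property. For some $I\subseteq[M,2M)$ with $\#I\ge\eta M$, there are points $v_n\in V_n$ satisfying
$$|v_n-v_{n'}|^2\le4r^2\qquad(n,n'\in I). \tag{8}$$
Limits below are taken along these $M$. Let $b$ be the batch size on $[M,2M)$, let $l=\max I$, and fix an integer $R>4r^2$.

*Step 1: the batches are large.* Let $i_0=\min I$. On $T_l\cap[i_0,l)$ we have $v_{i_0}=0$ and $v_l=1$, so by (8) this set has fewer than $R$ elements. Hence $[i_0,l)$ contains a run of at least $(l-i_0-R)/R$ consecutive indices outside $T_l$. At the step $n\le l$ just after this run, $A_n$ is at least a fixed positive multiple of $M$. The second condition in (3) now forces
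$$b^2/M\to\infty .$$

*Step 2: choice of two nearby steps.* Put $b'=\min(b,M)$. For large $M$, split $[M,2M)$ into at most $5M/b'$ intervals, each containing at most $b'/3$ integers. One of them contains at least $\eta b'/10$ of the smallest $\lceil\#I/2\rceil$ elements of $I$. Let $i<j$ be the first and last of those elements in that interval, and put $u=j-i$. Then
$$3u\le b,\qquad u^2/M\to\infty,\qquad l-j\ge\lfloor\eta M/2\rfloor. \tag{9}$$
By the first condition in (3), the gaps between feedback times that meet $[M,2M)$ are $o(M)$. So $\#(T_l\setminus T_j)\ge R$ for large $M$.

Let $J$ consist of the $R$ largest elements of $T_l\setminus T_i$, and let $p^*=\min J$. If $p^*\ge i$, then $v_i=0$ and $v_l=1$ on $J$, contrary to (8). Thus $p^*\in U_i$.

*Step 3: the batches at steps $i$ and $j$ overlap in a chain.* Denote the groups at these steps, newest first, by $G_0,G_1,\dots$ and $G'_0,G'_1,\dots$. Let $G_\tau$ be the group containing $p^*$. Between the two steps, an index $p\in U_i\cap U_j$ moves down the list by
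$$u-\#\{p'\in T_j\setminus T_i:p'>p\}$$
places. This shift lies in $[0,u]$, because at most one label arrives per step. Fewer than $R$ indices greater than $p^*$ are labelled between the two steps. In particular, the shift is at least $u-R$ when $p>p^*$. It follows that:

- the set $U_j\cap[i,j)$ lies in $G'_0$ and has at least $u-R$ elements;
- for $t<\tau$, the set $G_t\cap G'_t$ has at least $u-R$ elements, since it contains those of the first $u$ elements of $G_t$ that remain unlabelled;
- for $t<\tau$, the set $G_t\cap G'_{t+1}$ has at least $u-2R$ elements, since it contains those of the last $u-R$ elements of $G_t$ that remain unlabelled;
- if $\#G_\tau\ge2u$, then $G_\tau\cap G'_\tau$ has at least $u$ elements, since it contains those of the first $2u$ elements of $G_\tau$ that remain unlabelled.

These sets are pairwise disjoint, and for large $M$ each has at least $u/2$ elements.

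Let $c_t$ be the value of $v_i$ on $G_t$, and let $c'_t$ be the value of $v_j$ on $G'_t$. Consider the chain
$$0,\ c'_0,\ c_0,\ c'_1,\ c_1,\ \dots,\ c'_\tau,$$
with $c_\tau$ appended if $\#G_\tau\ge2u$. Each pair of neighbouring terms gives the values of $v_i$ and $v_j$ on one of the sets just listed. By (8), the squared differences of neighbouring terms sum to at most $8r^2/u$. There are at most $2(2M/b+1)$ differences. By the Cauchy–Schwarz inequality and (9), the square of every term of the chain is at most
$$\frac{16r^2}{u}\Bigl(\frac{2M}{b}+1\Bigr)\to0 .$$

*Step 4: contradiction.* If $\#G_\tau\ge2u$, then $v_i=o(1)$ on $J$, because $J\subseteq G_0\cup\dots\cup G_\tau\cup[i,l)$. Since $v_l=1$ on $J$ and $\#J=R>4r^2$, this contradicts (8).

If $\#G_\tau<2u$, then $G_\tau$ is the last group at step $i$, and
$$\#U_j\le\#U_i+u<\tau b+3u\le(\tau+1)b .$$
So $G'_0,\dots,G'_\tau$ cover $U_j$, and $v_j=o(1)$ uniformly outside $T_j$. But $v_l=1$ on $T_l\setminus T_j$, which has at least $R$ elements. This again contradicts (8), and Theorem 2 is proved.

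**Remark** The supremum in the definition of dispersion cannot be restricted to sequences of zeros and ones, which correspond to unweighted sums as in [1, 9]. If $a$ is such a sequence, rounding $v_n$ to zeros and ones keeps it in $V_n$ and at most doubles its distance from $a$. The chain in Step 3 then vanishes identically as soon as $u$ is large enough in terms of $r$. The restricted condition thus holds whenever $n_k/n_{k-1}\to1$ and $b_n\to\infty$. For the teacher $\mathcal L(2k)=k$, it would miss all the failures of calibration with $b_n\to\infty$ and $b_n=O(\sqrt n)$.
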